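# Estimating Structured Vector Autoregressive Models: The Price of Temporal Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees for norm-structured vector autoregressive (VAR) models match those for independent data up to factors that grow with the memory of the process. We determine how far these factors can be reduced. We study stationary first-order Gaussian models in dimension $p$ with relaxation time $\tau$ and well-conditioned state and noise covariances.

For any norm, constrained least squares estimates every row to a fixed accuracy from $O\big(\frac{\tau}{\log^2\tau}(w^2+\log p)\big)$ steps, where $w$ is the Gaussian width of a norm ball containing the rows. No estimator can improve the factor $\tau/\log^2\tau$. For large $\tau$, $p\ge\tau^C$, unknown noise covariance and rows of $L_1$ norm at most 3, a small constant accuracy requires order $\tau\log p/\log^2\tau$ steps. By contrast, $O(\log p)$ independent transitions of the same models suffice. We also prove a restricted eigenvalue bound with the same factor for every cone, and show that it is sharp for exactly sparse isotropic models of sufficiently high dimension.

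## 1 Introduction

In linear regression with independent, well-conditioned Gaussian covariates, the cost of estimating a structured parameter is geometric. If the structure is described by a norm $R(\cdot)$, a sample size of the order of a squared Gaussian width is enough, where

$$w(K)=\mathbb E\sup_{u\in K}\langle g,u\rangle,\qquad g\sim\mathcal N(0,I).$$

Melnyk and Banerjee [1] carried this description over to VAR models, whose first-order form is

$$x_t=Ax_{t-1}+\epsilon_t,\qquad \epsilon_t\sim\mathcal N(0,\Sigma)\ \text{i.i.d.},\qquad x_t\in\mathbb R^p. \tag{1}$$

They allow any norm on the rows of $A$ and correlated noise, and they obtain bounds of the same order as for independent samples. Dependence enters through spectral quantities that are treated as constants.

We ask how much of that dependence is necessary. The spectral quantities combine two effects: poor conditioning of a single observation, and memory across observations. To isolate memory, we keep both covariances well conditioned and let the relaxation time $\tau$ grow.

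One might expect memory to be free, as it nearly is for unstructured systems with isotropic noise. One might instead expect it to cost a factor $\tau$, the time needed for a fresh observation. We show that, at constant accuracy and in the worst case over norms, it costs a factor of order

$$\tau/\log^2\tau .$$

The main result is the lower bound, which applies to every estimator that is not told $\Sigma$, provided $\tau$ is large and $p\ge\tau^C$.

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 states the results and outlines the arguments, and Section 5 concludes. Complete proofs are in Appendices A–E.

## 2 Related Work

Basu and Michailidis [2] analyzed the VAR Lasso through the extreme eigenvalues of the spectral density, and [1] extended this approach to general norms. Consider $A=\rho O$ with $O$ orthogonal, isotropic noise and $\tau=1/(1-\rho^2)$. Once its constants are tracked, the restricted eigenvalue (RE) bound of [1] asks for order $\tau^2w^2$ steps. Using the stationary covariance in place of the lower spectral bound reduces this to $\tau w^2$. Tyagi and Efimov [3] treat general convex constraints on the whole matrix, with a sample size condition containing $\tau^4$ in this example. They also report that they could not validate the inequality $\gamma_1\le\gamma_2^2$ used in [1]. Our proofs do not use it.

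For unstructured systems, Simchowitz et al. [4] showed that least squares does not need mixing. Ziemann and Tu [5] confine mixing to a burn-in time for broader classes. The survey [6] points out that the Lasso guarantee of [7] still deteriorates near instability.

Among lower bounds, those in [8, 9] address the dependence of structured VAR rates on dimension, structure and moments. Bresler et al. [10] obtain a mixing-time factor for regression on covariates drawn from worst-case Markov chains. The hard systems of Tsiamis and Pappas [11] are poorly excited. Our lower bound concerns a correctly specified Gaussian VAR that is excited almost equally in all directions, and it is sharp including the logarithms.

Several ingredients have known origins:

- Sparse confounders that look like noise appear in lower bounds for high-dimensional inference [12, 13].
- Hiding a signal by random selection is soft covering [14]. We arrange the selections in sections, as in sparse superposition codes [15], and use the standard second-moment method.
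- Our five-diagonal orthogonal matrices are CMV matrices [16].
- The RE bound is an analogue of Gordon's theorem [17]. Its proof uses symmetrization and contraction in the manner of the small-ball method [18]. A circulant approximation for autoregressive data also appears in [10].

The new elements are a recursive construction that hides a slowly varying signal inside a fully observed VAR, and a comparison with a periodic process that gives the matching upper bound.

## 3 Structured VAR Model

Throughout, $c$ and $C$ are positive constants, absolute unless stated otherwise.

### 3.1 Constrained Estimator

We observe $x_0,\dots,x_N$ from a stationary solution of (1). Let $X$ have rows $x_0^T,\dots,x_{N-1}^T$, let $E$ have rows $\epsilon_1^T,\dots,\epsilon_N^T$, and let $A_i$ be row $i$ of $A$. When the rows lie in $\Omega_R=\{u:R(u)\le1\}$, we use

$$\hat A_i\in\operatorname*{argmin}_{u\in\Omega_R}\ \sum_{t=1}^N\big(x_{t,i}-\langle u,x_{t-1}\rangle\big)^2. \tag{2}$$

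### 3.2 Relaxation Time

Let $\Gamma=\mathbb E x_tx_t^T\succ0$. For $\tau\ge2$ put $\rho=\sqrt{1-1/\tau}$. We say that the process has *relaxation time at most $\tau$* if $\Gamma\preceq\tau\Sigma$. Since $\Gamma=A\Gamma A^T+\Sigma$, this is equivalent to $\|\Gamma^{-1/2}A\Gamma^{1/2}\|_2\le\rho$. In other words, all correlations between consecutive states are at most $\rho$.

The well-conditioned class $\mathcal V_\tau$ consists of the models with

$$\tfrac12I\preceq\Gamma\preceq2I,\qquad \tfrac12I\preceq\tau\Sigma\preceq2I .$$

The overall scale is only a normalization, because rescaling the data does not change $A$.

### 3.3 Properties of the Data Matrix

Write $\int f$ for $\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)\,d\omega$, and $\hat c(\omega)=\sum_tc_te^{-i\omega t}$. The Poisson kernel

$$P_r(\omega)=\frac{1-r^2}{|1-re^{i\omega}|^2}$$

has Fourier coefficients $r^{|\ell|}$.

An *orthogonal process* is a stationary solution of $z_t=\rho Oz_{t-1}+\epsilon_t$ with $O$ orthogonal and $\Sigma=I/\tau$. Its covariance is $I$. Its spectral density has eigenvalues $P_\rho(\omega-\psi)$, where $e^{i\psi}$ runs over the eigenvalues of $O$. These lie in $[\frac1{4\tau},4\tau]$, so

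$$\operatorname{Cov}(z_0,\dots,z_N)\succeq \tfrac1{4\tau}I. \tag{3}$$

Egerváry's dilation theorem [19] states that for a real matrix $F$ with $\|F\|_2\le1$, there is a finite orthogonal matrix $O$ such that $F^\ell$ is the upper left block of $O^\ell$ for $0\le\ell\le N$. Apply it to $F=\rho^{-1}\Gamma^{-1/2}A\Gamma^{1/2}$. If $\Gamma\preceq\tau\Sigma$, then $(\Gamma^{-1/2}x_t)_{0\le t\le N}$ has the law of the first $p$ coordinates of an orthogonal process. Consequently, for real $c_0,\dots,c_N$,

$$\operatorname{Cov}\Big(\sum_tc_tx_t\Big)\preceq\Big(\sup_\psi\int P_\rho(\cdot-\psi)|\hat c|^2\Big)\Gamma\preceq\|\hat c\|_\infty^2\,\Gamma. \tag{4}$$

We also use a basic comparison. If centered Gaussian vectors satisfy $\operatorname{Cov}U\preceq\operatorname{Cov}V$, then $V$ has the law of $U$ plus an independent centered Gaussian vector. In particular, $\mathbb E\sup_{u\in K}\langle U,u\rangle\le\mathbb E\sup_{u\in K}\langle V,u\rangle$.

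## 4 Estimation Limits and Guarantees

### 4.1 Main Bounds

In the first theorem, the estimator is any function of the trajectory. It may know $\tau$, but it is not given $\Sigma$.

**Theorem 4.1 (lower bound for all estimators).** For each $\varepsilon\in(0,\frac12)$ there are $\delta,c,C>0$, depending only on $\varepsilon$, with the following property. Let $\tau\ge C$, $p\ge\tau^C$ and

$$N\le c\,\frac{\tau}{\log^2\tau}\,\log p .$$

For every estimator $\hat A$ there is a stationary model (1) with

$$\|\Gamma-I\|_2\le\varepsilon,\qquad\Sigma=\Gamma/\tau,\qquad\max_i\|A_i\|_1\le3,$$

under which $\max_{i,k}|\hat A_{ik}-A_{ik}|\ge\delta$ with probability at least $\frac12-\varepsilon$.

The matching upper bound rests on an RE bound that needs no conditioning assumption.

**Theorem 4.2 (restricted eigenvalues).** Let $\tau\ge2$, $\Gamma\preceq\tau\Sigma$, $N\ge5$ and $\emptyset\ne\Theta\subset\{u:u^T\Gamma u=1\}$. For every $t>0$, with probability at least $1-e^{-t^2/2}$,

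$$\inf_{u\in\Theta}\|Xu\|_2\ \ge\ c\sqrt{N/\tau}\,\log\min(N,\tau)-2w(\Gamma^{1/2}\Theta)-t .$$

**Theorem 4.3 (upper bound for any norm).** Let $\tau,p\ge2$ and $0<\delta\le1$. Suppose that the model is in $\mathcal V_\tau$, that its rows lie in $\Omega_R$, and that

$$N\ge C\delta^{-4}\,\frac{\tau}{\log^2\tau}\,\big(w^2(\Omega_R)+\log p\big).$$

Then the estimator (2) satisfies $\max_i\|\hat A_i-A_i\|_2\le\delta$ with probability at least $1-1/p$.

The RE threshold is also sharp for exactly sparse models with exactly isotropic noise.

**Theorem 4.4 (failure of the RE condition).** Let $s\ge5$, $\tau\ge4$, $p\ge(s\tau)^C$, $s\log p\ge C\log^2\tau$ and

$$N\le c\,\frac{\tau}{\log^2\tau}\,s\log p .$$

There is an orthogonal process, with $\Gamma=I$ and $\Sigma=I/\tau$, whose matrix $A$ has $s$-sparse rows and the following property. With probability at least $0.9$, some $\Delta$ satisfies

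$$X\Delta=0,\qquad\|A_1+\Delta\|_1<\|A_1\|_1 .$$

### 4.2 Discussion

The factor has a spectral explanation, since $\int\sqrt{P_\rho}\asymp\log\tau/\sqrt\tau$. Thus $N\log^2\tau/\tau$ is, up to constants, $N$ times the squared Hellinger affinity between $P_\rho$ and the flat spectrum.

Most of the variance of $P_\rho$ sits at frequencies of order $1/\tau$. Using those frequencies alone gives the effective sample size $N/\tau$. However, each of the roughly $\log\tau$ dyadic frequency bands contributes equally to $\int\sqrt{P_\rho}$. Theorem 4.2 collects all these contributions, and Theorem 4.1 shows that in the worst case nothing further is available.

### 4.3 Special Cases

**Rows in an $L_1$ ball.** For $R=\|\cdot\|_1/3$ we have $w^2(\Omega_R)\asymp\log p$. Fix a sufficiently small constant accuracy and success probability $2/3$. For large $\tau$ and $p\ge\tau^C$, Theorems 4.1 and 4.3 show that the minimax trajectory length over $\mathcal V_\tau$ is

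$$\Theta\Big(\frac{\tau\log p}{\log^2\tau}\Big).$$

Compare this with $N\ge C\log p$ independent copies of $(x_0,x_1)$. By Bernstein's inequality, all entries of $X^TX/N-\Gamma$ and $X^TE/N$ are then $O(\sqrt{\log p/N})$ with high probability. The error $\Delta$ in row $i$ satisfies $\|\Delta\|_1\le6$ and $\|X\Delta\|_2^2\le2\langle E_{:,i},X\Delta\rangle$. Hence $\|\Delta\|_2^2=O(\sqrt{\log p/N})$, uniformly in $\tau$. The extra factor is therefore caused by temporal dependence.

**Lasso.** For an $s$-sparse row, the error set of [1] is $\{\Delta:\|A_i+\Delta\|_1\le\|A_i\|_1+\frac12\|\Delta\|_1\}$, taking their constant $r=2$. Its elements satisfy $\|\Delta\|_1\le4\sqrt s\|\Delta\|_2$, so its unit directions have squared width $O(s\log p)$. On $\mathcal V_\tau$, Theorem 4.2 gives $\|X\Delta\|_2^2\ge cN\frac{\log^2\tau}{\tau}\|\Delta\|_2^2$ on this cone, with high probability, once $N\ge C\frac{\tau}{\log^2\tau}s\log p$. In the range of Theorem 4.4, the restricted eigenvalue can be exactly zero a constant factor below this length.

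### 4.4 Proof Sketch

**Lower bound.** We build a random VAR and a combination $\xi_t=\beta^Tx_t$ with $\|\beta\|_1\le1$ and $\|\beta\|_2\ge c$. After noise of variance $O(1/\tau)$ is added, the path of $\xi$ is almost independent of the entire observed trajectory. Adding $\xi$ or $-\xi$ to one more coordinate then gives two families of models that cannot be told apart.

A coordinate selected from $M$ identically distributed candidates stays hidden if it leaks much less than $\log M$ nats. The difficulty is that a slow coordinate leaks at every step, through its innovations. We cancel this leak. The observer sees $z+\xi'$, while the combination uses $z-\xi'$, where $\xi'$ is a faster process that has already been hidden. If $z$ and $\xi'$ have equal innovation variances, the sum and the difference of their innovations are independent.

Frequency scale $2^j/\tau$ needs help only from scale $2^{2j}/\tau$. This doubling keeps the dimension small enough to give the sharp logarithm.

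**Upper bound.** The trajectory contains a periodic Gaussian process as an independent summand. Given the remainder, suitably tapered Fourier coefficients are independent. We bound their $L_1$ norm from below. Its mean produces $\int\sqrt{P_\rho}$, while its fluctuations depend only on $\Gamma$.

## 5 Conclusions

For well-conditioned first-order Gaussian VAR models at constant accuracy, the dependence factor in width-based guarantees can be reduced to $\tau/\log^2\tau$, and no further in general. Theorem 4.1 uses an unknown, nearly scalar noise covariance and an $L_1$ ball of constant radius. Theorem 4.4 has known noise and exact sparsity, but it concerns the RE condition rather than all estimators. We leave open whether Theorem 4.1 persists when $\Sigma$ is known, and we do not claim that the dependence on $\delta$ in Theorem 4.3 is optimal.

# Appendix

## A Spectral Building Blocks

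### A.1 Sparse realization of a spectrum

**Lemma A.1.** Let $m\ge0$ be even, with $\int m=1$. There is an orthogonal matrix $O$ of size at most $2N+2$, with at most five nonzero entries per row, such that $(O^\ell)_{11}=\int m\cos(\ell\omega)$ for $0\le\ell\le N$.

*Proof.* By Carathéodory's theorem, these moments are shared by a probability measure with at most $N+1$ atoms. They therefore equal $v^TU^\ell v$ for a unit vector $v$ and a direct sum $U$ of at most $N+1$ plane rotations.

Let $H_k$ be the span of the first $k$ vectors in the list $v,Uv,U^{-1}v,U^2v,U^{-2}v,\dots$. It is the image of $\operatorname{span}(v,\dots,U^{k-1}v)$ under a power of $U$. So its dimension increases by one at each step until it equals the cyclic subspace of $v$. Moreover $U^{\pm1}H_k\subset H_{k+2}$. In the Gram–Schmidt basis of this list, the restriction of $U$ to the cyclic subspace is five-diagonal, and the first basis vector is $v$. ∎

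We call the orthogonal process with this matrix a *block of type $m$*. Its first coordinate has autocovariance $\rho^\ell\int m\cos(\ell\omega)$ for $0\le\ell\le N$. With $\lambda(\omega)=|1-e^{i\omega}|^2$, we have

$$\|(O-I)e_1\|_2^2=\|(O^T-I)e_1\|_2^2=2-2O_{11}=\int\lambda m. \tag{5}$$

### A.2 An exact decomposition across scales

Let $J=\lfloor\log_2\tau\rfloor-1$. For $0\le j\le J$ set

$$h_j=\frac{2^j}{\tau},\qquad r_j=1-h_j,\qquad\phi_j=\rho r_j,\qquad\nu_j=\frac1{\tau(1-\phi_j^2)},\qquad j'=\min(2j,J).$$

Thus $\nu_j$ is the variance of a stationary AR(1) process with coefficient $\phi_j$ and innovation variance $1/\tau$. We have $\frac14<h_J\le\frac12$ and $1/\nu_j=2^j(2-h_j)+r_j^2$. Also

$$\tfrac32\,2^j\le1/\nu_j\le2^{j+1}+1,\qquad h_j\le1-\phi_j\le2h_j,\qquad h_{j'}/\tau\le h_j^2. \tag{6}$$

**Lemma A.2.** For $4\le j<J$ there are $a_j\in[\frac18,1]$, $V_j\in[2^{-j-4},2^{1-j}]$ and an even $m_j\ge0$ with $\int m_j=1$ such that

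$$\nu_jP_{r_j}=a_j\nu_{j+1}P_{r_{j+1}}+V_j\big(m_j+\nu_{j'}P_{r_{j'}}\big),\qquad\int\lambda m_j\le Ch_j^2. \tag{7}$$

*Proof.* A direct calculation gives

$$\nu_iP_{r_i}=\frac{k_ig_i}{\tau-1},\qquad k_i=\frac{1-\nu_i}{r_i},\qquad g_i=\frac1{\lambda+h_i^2/r_i}.$$

For $i\ge4$, the numbers $k_i$ increase and lie in $[\frac12,2]$, while the functions $g_i$ decrease pointwise in $i$. Define $a_j$ and $V_j$ by

$$a_jk_{j+1}+V_jk_{j'}=k_j,\qquad a_j\nu_{j+1}+V_j(1+\nu_{j'})=\nu_j .$$

Then

$$V_j=\frac{\nu_j-\nu_{j+1}k_j/k_{j+1}}{1+\nu_{j'}-\nu_{j+1}k_{j'}/k_{j+1}} .$$

By (6), the numerator lies in $[\nu_j-\nu_{j+1},\nu_j]\subset[2^{-j-3},2^{-j}]$, and the denominator lies in $[\frac12,2]$. This gives the range of $V_j$. The first equation then gives the range of $a_j$.

Define $m_j$ by the identity in (7). The second equation gives $\int m_j=1$. The first gives

$$(\tau-1)V_jm_j=a_jk_{j+1}(g_j-g_{j+1})+V_jk_{j'}(g_j-g_{j'})\ge0 .$$

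Finally, $\int\lambda g_i=2r_i/(1+r_i)\in[1-h_i,1]$. Therefore

$$\int\lambda m_j\le\frac2{\tau-1}\Big(\frac{h_{j+1}}{V_j}+h_{j'}\Big)\le Ch_j^2. \qquad ∎$$

At the last scale put $m_J=P_{r_J}$ and $V_J=\nu_J$. The same bounds on $V_J$ and $\int\lambda m_J$ hold.

## B Lower Bound for All Estimators

We prove Theorem 4.1. Choose an integer $j_0$ such that

$$\gamma:=8\cdot2^{-j_0/2}\le\min(1/16,\ \varepsilon/3),$$

and take $\tau$ large enough that $J>j_0$. For $j_0\le j\le J$ let

$$\Lambda=\Big\lfloor\frac{\log_2p}{4J}\Big\rfloor,\qquad M_j=2^{\Lambda j},\qquad L_j=\Big\lceil\frac{2^{j-j_0}}{jJ}\Big\rceil,\qquad\theta_j=\sqrt{V_j/L_j}.$$

Note that $L_j\le2^j$, $L_{j_0}=1$ and $\theta_j^2\le\frac18$. By the choice of constants in the theorem, we may assume that $\Lambda$ is as large as we wish and that

$$N\le c_0\,\tau\Lambda/J, \tag{8}$$

where $c_0=c_0(\varepsilon)\le1$ is as small as we wish. In this appendix, a process written without a time index means its path on $\{0,\dots,N\}$.

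### B.1 Construction

We define random systems $\mathcal S_j$ for $j=J,J-1,\dots,j_0$. Each has an observed process $x^j$ and a scalar *output* $\xi^j$.

A *candidate of level $j<J$* consists of a block $z$ of type $m_j$ and an independent copy $(x',\xi')$ of $\mathcal S_{j'}$, called its *inner system*. Its observed coordinates are $x'$ and $b$, and its *read-out* is $v$, where

$$b_t=z_t+\xi'_te_1,\qquad v_t=z_{t,1}-\xi'_t=b_{t,1}-2\xi'_t .$$

A candidate of level $J$ has no inner system, so $b=z$ and $v_t=z_{t,1}$.

The system $\mathcal S_j$ has the following independent components:

- one copy of $\mathcal S_{j+1}$, omitted if $j=J$;
- $L_jM_j$ candidates of level $j$, arranged in $L_j$ sections of size $M_j$;
- selectors $S_1,\dots,S_{L_j}$, each uniform on $\{1,\dots,M_j\}$.

The process $x^j$ lists the observed coordinates of the copy of $\mathcal S_{j+1}$ and of all candidates. The selectors are not observed. The output is

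$$\xi^j=\sqrt{a_j}\,\xi^{j+1}+\theta_j\sum_{l=1}^{L_j}v^{(l,S_l)},$$

where the first term is omitted if $j=J$.

Call the collection of all selectors, at all depths, the *seed*. Taking Fourier coefficients in (7) and using induction gives the following property.

> **(G)** For every value of the seed, the path $\xi^j$ has the law of a stationary Gaussian AR(1) path with coefficient $\phi_j$ and innovation variance $1/\tau$.

In particular, the pair $(b,v)$ of a candidate is jointly Gaussian even after averaging over its seed.

### B.2 Dimension and coefficient norms

Every block in $\mathcal S_{j_0}$ is reached through a chain of nested candidates, whose levels satisfy $j_{i+1}\ge j_i'>j_i$. Levels below $J$ at least double along the chain, so the levels sum to at most $3J$. There are at most $2^J$ sequences of levels. Each allows at most $\prod_iL_{j_i}M_{j_i}\le2^{3(\Lambda+1)J}$ choices of candidates. By (8), $N\le2^{J+2}\Lambda$. Hence, for large $\Lambda$,

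$$\dim x^{j_0}_t\le(2N+2)\,2^{(3\Lambda+4)J}<2^{4\Lambda J}\le p. \tag{9}$$

Fix the seed. The output $\xi^j_t$ is a linear combination of the underlying block coordinates at time $t$, with coefficient vector $\alpha^j$. It is also a linear combination of the observed coordinates, with coefficient vector $\beta^j$. The block coordinates have identity covariance, so

$$\|\alpha^j\|_2^2=\nu_j\le2^{-j}. \tag{10}$$

Let $\kappa_j$ be the maximum of $\|\alpha^j\|_1$ and $\|\beta^j\|_1$ over all seeds. Then $\kappa_J\le L_J\theta_J$ and $\kappa_j\le\kappa_{j+1}+L_j\theta_j(1+2\kappa_{j'})$. Furthermore,

$$\sum_{j=j_0}^JL_j\theta_j\le\sqrt2\sum_{j=j_0}^J\Big(2^{-j/2}+\frac{2^{-j_0/2}}{\sqrt{jJ}}\Big)\le\gamma .$$

Since $1+4\gamma\le2$, downward induction gives

$$\kappa_j\le2\sum_{i\ge j}L_i\theta_i\le2\gamma. \tag{11}$$

### B.3 Cancellation of innovations

**Lemma B.1.** For a candidate of level $j<J$, let $\bar v_t=\mathbb E[v_t\mid b_0,\dots,b_N]$. Then $\mathbb E\bar v_t^2\le2$ and

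$$\sum_{t=1}^N\mathbb E(\bar v_t-\bar v_{t-1})^2\le CNh_j^2 .$$

*Proof.* The first claim follows from $\mathbb Ev_t^2=1+\nu_{j'}$.

Let $O$ and $\epsilon_t$ be the matrix and innovations of $z$. Let $\zeta_t=\xi'_t-\phi_{j'}\xi'_{t-1}$. By (G), $\zeta_1,\dots,\zeta_N$ are i.i.d. $\mathcal N(0,1/\tau)$, independent of $\xi'_0$ and of $z$. From (5)–(7) and $1-\rho\le h_j$,

$$\|(I-\rho O)e_1\|_2^2+\|(I-\rho O^T)e_1\|_2^2\le Ch_j^2,\qquad(1-\phi_{j'})^2\nu_{j'}\le\frac{2h_{j'}}\tau\le2h_j^2. \tag{12}$$

Put $d_t=\epsilon_{t,1}-\zeta_t$. Then

$$v_t-v_{t-1}=d_t+e_1^T(\rho O-I)z_{t-1}+(1-\phi_{j'})\xi'_{t-1}.$$

By (12), the last two terms have variance $O(h_j^2)$. It remains to bound $\sum_t\mathbb E(\mathbb E[d_t\mid b])^2$.

The path $b$ carries the same information as $U=(b_0,\sqrt\tau u_1,\dots,\sqrt\tau u_N)$, where

$$u_t=b_t-\rho Ob_{t-1}=\epsilon_t+\zeta_te_1+D_t,\qquad D_t=\xi'_{t-1}(\phi_{j'}I-\rho O)e_1 .$$

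By (12), $\mathbb E\|D_t\|_2^2\le Ch_j^2$. The vector $U$ is the standard Gaussian vector $(z_0,\sqrt\tau\epsilon_1,\dots,\sqrt\tau\epsilon_N)$ plus an independent vector. So $\operatorname{Cov}U\succeq I$.

The variables $d_t$ are i.i.d. with variance $2/\tau$. They are uncorrelated with $b_0$. They are also uncorrelated with every $\epsilon_s+\zeta_se_1$, because the two innovation variances are equal. The Gaussian regression formula and Bessel's inequality now give

$$\sum_t\mathbb E\big(\mathbb E[d_t\mid U]\big)^2\le\sum_t\|\mathbb E\,d_tU\|_2^2=\tau\sum_{s,t}\|\mathbb E\,d_tD_s\|_2^2\le2\sum_s\mathbb E\|D_s\|_2^2\le CNh_j^2. \qquad ∎$$

### B.4 The output is hidden

Let $W\sim\mathcal N(0,\frac1{8\tau}I_{N+1})$ be independent of everything else. Define the mutual information, in nats,

$$\eta_j=I(x^j;\ \xi^j+W).$$

**Lemma B.2.** For $j_0\le j\le J$, we have $\eta_j\le4^{-j}$.

*Proof.* Fix $j$ and drop it from $L$, $M$ and $\theta$. Write

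$$Y=\xi^j+W=Z+\theta\sum_lv^{(l,S_l)},\qquad Z=\sqrt{a_j}\,\xi^{j+1}+W,$$

with $Z=W$ if $j=J$. Let $\mathbf b$ and $\mathbf x'$ collect the paths $b$ and $x'$ of the $LM$ candidates of level $j$. By the chain rule,

$$\eta_j=I(\mathbf b;Y)+I(\mathbf x';Y\mid\mathbf b)+I(x^{j+1};Y\mid\mathbf b,\mathbf x'). \tag{13}$$

For $j=J$, only the first term is present.

*First term.* Let $C_Y$ and $C_Z$ be the covariances of $Y$ and $Z$. Let $K$ be the covariance of $\bar v=\mathbb E[v\mid b]$, and set $\iota=\theta^2\operatorname{tr}(C_Z^{-1}K)$.

Let $Q$ be the product of the laws of $\mathbf b$ and $Y$. Neither marginal depends on $S=(S_1,\dots,S_L)$. Given $S$, the pair $(\mathbf b,Y)$ is Gaussian. Its density $f_S$ with respect to $Q$ depends only on $Y$ and the selected paths $b$.

Suppose $S$ and $\tilde S$ agree in exactly $k$ sections. Under $Q$, condition on $Y$ and the $k$ shared paths. The remaining paths used by $f_S$ and $f_{\tilde S}$ are then independent. Integrating them out turns each density into the likelihood ratio of $Y$ and the shared paths alone.

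For a Gaussian pair with canonical correlations $\varrho_i$, this likelihood ratio has second moment $\prod_i(1-\varrho_i^2)^{-1}$ under the product law. Therefore

$$\mathbb E_Qf_Sf_{\tilde S}=\frac{\det C_Y}{\det(C_Y-k\theta^2K)}\le e^{k\iota}.$$

The inequality uses $C_Y-k\theta^2K\succeq C_Z$ and $\det(I+F)\le e^{\operatorname{tr}F}$ for $F\succeq0$. For independent $S$ and $\tilde S$, the number $k$ is Binomial$(L,1/M)$. By Jensen's inequality,

$$I(\mathbf b;Y)\le\log\mathbb E_Q(\mathbb E_Sf_S)^2\le L\log(1+e^\iota/M)\le Le^\iota/M .$$

We next bound $\iota$. For $j<J$ we have $C_Z\succeq\frac18\operatorname{Cov}(\xi^{j+1})$. The AR(1) precision matrix, (6) and Lemma B.1 give

$$\operatorname{tr}(C_Z^{-1}K)\le8\,\mathbb E\Big[\frac{\bar v_0^2}{\nu_{j+1}}+\tau\sum_{t=1}^N(\bar v_t-\phi_{j+1}\bar v_{t-1})^2\Big]\le C(2^j+\tau Nh_j^2).$$

For $j=J$ the trace is at most $8\tau(N+1)$, which obeys the same bound. Now use $\theta^2\le2^{1-j}/L$ and (8), with $c_0$ small:

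$$\iota\le C+\frac{CNh_j}{L}\le C+\frac{C\,2^{j_0}jJN}{\tau}\le C+\frac{\Lambda j}4 .$$

Thus $I(\mathbf b;Y)\le e^C2^{j-\Lambda j/2}\le16^{-j}$ for large $\Lambda$. In particular, $\eta_J\le16^{-J}$.

*Second term.* Since $S$ is independent of $(\mathbf x',\mathbf b)$, this term is at most $I(\mathbf x';Y\mid\mathbf b,S)$. Given $S$, the unselected candidates are independent of the selected candidates and $Y$ jointly, so they can be discarded. Index the selected candidates by $l$. The chain rule gives

$$I(\mathbf x';Y\mid\mathbf b,S)\le\sum_{l=1}^LI\big(x'_l;\ Y,b_1,\dots,b_L,x'_1,\dots,x'_{l-1}\big)\le L\cdot I(x';\ b,\theta v+W).$$

The last step is data processing: the variables after the semicolon in the sum are functions of $(b_l,\theta v_l+W)$ and of independent randomness.

For a single candidate,

$$(b,\ \theta v+W)=G\xi'+(z,\ \theta z_{\cdot,1}+W),\qquad G\xi':=(\xi'e_1,\ -\theta\xi').$$

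The last vector in the sum is independent of $(x',\xi')$. We claim that its covariance dominates $\frac1{8\tau}GG^T$. Test it against $(f,g)$, and let $f_1$ be the part of $f$ that acts on the first coordinate of $z$. By (3), the variance is at least

$$\frac{\|f_1+\theta g\|_2^2}{4\tau}+\frac{\|g\|_2^2}{8\tau}\ \ge\ \frac{\|f_1-\theta g\|_2^2}{8\tau}.$$

Here we used $\|f_1-\theta g\|_2^2\le2\|f_1+\theta g\|_2^2+8\theta^2\|g\|_2^2$ and $8\theta^2\le1$. This proves the claim.

So, jointly with $x'$, the pair $(b,\theta v+W)$ has the law of $G(\xi'+W')$ plus independent noise, where $W'$ is a copy of $W$. By data processing, the second term of (13) is at most $L\eta_{j'}$.

*Third term.* The candidates and selectors are independent of $(x^{j+1},Z)$. Hence this term is at most $I(x^{j+1};Z)$. Since $a_j\le1$, that is at most $\eta_{j+1}$.

*Induction.* We have shown that $\eta_j\le16^{-j}+2^j\eta_{j'}+\eta_{j+1}$. If $j'=2j$, the induction hypothesis gives $\eta_{j'}\le16^{-j}$. If $j'=J$, the same bound follows from $\eta_J\le16^{-J}$. Therefore $\eta_j\le16^{-j}+8^{-j}+4^{-j-1}\le4^{-j}$. ∎

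### B.5 Overall bound

Take $(x,\xi)$ from $\mathcal S_{j_0}$. Let $y'$ be an independent scalar orthogonal process with coefficient $-\rho$. For a sign $\varsigma\in\{-1,1\}$, add the observed coordinate

$$y=y'+\varsigma\,\xi .$$

By (9), we can fill up to dimension $p$ with independent scalar orthogonal processes.

*The models are admissible.* Fix the seed and the sign. Let $\mathbf z_t$ list all the underlying blocks, $y'_t$ and the filler coordinates. This is an orthogonal process with a block diagonal matrix $\mathbf O$. The observed state is $T\mathbf z_t$, where $T$ is triangular with unit diagonal in a suitable ordering. So the observed process is a stationary VAR(1) with

$$A=\rho T\mathbf OT^{-1},\qquad\Gamma=TT^T,\qquad\Sigma=\Gamma/\tau .$$

Up to sign, the nonzero rows of $T-I$ are vectors $\alpha^j$, and those of $T^{-1}-I$ are vectors $\beta^j$. Rows of $\mathbf O$ have $L_1$ norm at most $\sqrt5$. By (11),

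$$\max_i\|A_i\|_1\le\sqrt5\,(1+2\gamma)^2\le3 .$$

Distinct candidates of the same level $j$ have disjoint inner systems, wherever they occur in the construction. By (10), their rows of $T-I$ therefore form a matrix of operator norm $\sqrt{\nu_{j'}}$. Summing over levels and including the row of $y$ gives

$$\|T-I\|_2\le\sum_{j\ge j_0}2^{-j/2}\le\gamma .$$

Hence $\|\Gamma-I\|_2\le3\gamma\le\varepsilon$.

*The sign is visible in $A$.* Let $\alpha$ be $\alpha^{j_0}$ padded with zeros. Then

$$\mathbb E[y_{t+1}\mid\mathbf z_t]=-\rho y_t+\varsigma\rho\,\alpha^T(I+\mathbf O)\mathbf z_t .$$

A candidate of level $j_0$ belongs to no inner system. So when the blocks of $\mathcal S_{j_0}$ are written in terms of the observed coordinates, its vector $b$ enters only its own block.

Now consider the entries of row $y$ of $A$ in the columns of the coordinates $b_{\cdot,1}$ of the $M_{j_0}$ candidates of level $j_0$. They vanish except at the selected candidate, where the entry is

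$$\varsigma\rho\,(1+O_{11})\sqrt{V_{j_0}} .$$

By (5) and (7), $O_{11}\ge\frac12$ for large $\tau$. Hence this entry has sign $\varsigma$ and magnitude at least $2\delta$, where $\delta=2^{-j_0/2}/8$. If $\hat A$ has entrywise error below $\delta$, then its entry of largest magnitude among these positions has sign $\varsigma$.

*The sign is not visible in the data.* Let $\mathbb P_\varsigma$ be the law of the data, averaged over the seed. By (3), $y'$ contains a copy of $W$ as an independent summand. Lemma B.2 then gives $I(x;y)\le4^{-j_0}$ under both signs.

The marginal laws of $x$ and $y$ do not depend on the sign. By Pinsker's inequality, $\mathbb P_1$ and $\mathbb P_{-1}$ are therefore both within total variation distance $2^{-j_0}$ of the same product law. Every test of a uniformly random sign errs with probability at least $\frac12-2^{-j_0}\ge\frac12-\varepsilon$. So for some seed and sign, $\hat A$ has entrywise error at least $\delta$ with at least this probability. This proves Theorem 4.1. ∎

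## C Restricted Eigenvalue Condition

We prove Theorem 4.2. By Section 3.3, we may assume that $x$ is an orthogonal process and that $\Theta$ consists of unit vectors. Padding vectors with zeros does not change a Gaussian width. Let $n=\lfloor(N+1)/2\rfloor\ge3$. Keep $2n-1$ consecutive rows of $X$, and index them by $|t|<n$. Put $\omega_k=2\pi k/n$.

### C.1 A periodic summand

Let $(q_t)_{t\in\mathbb Z_n}$ be the centered Gaussian process with density proportional to $e^{-\mathcal Q(q)/2}$, where

$$\mathcal Q(q)=\sum_{t\in\mathbb Z_n}\Big(\frac1n\|q_t\|_2^2+\tau\|q_t-\rho Oq_{t-1}\|_2^2\Big).$$

The discrete Fourier transform block-diagonalizes this form. The $k$th normalized Fourier coefficient has covariance $G_k$. On the $e^{i\psi}$-eigenspace of $O$, this matrix acts as $g(\omega_k-\psi)$, where

$$g(\omega)=\big(n^{-1}+\tau|1-\rho e^{i\omega}|^2\big)^{-1}\le\min\big(n,P_\rho(\omega)\big).$$

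The function $g$ decreases in $|\omega|$ on $[-\pi,\pi]$. Bound the nearest grid point on each side of $\psi$ by $n$, and compare the other points with the integral. This gives $\frac1n\sum_kg(\omega_k-\psi)\le3$. Thus $\operatorname{Cov}(q_t)\preceq3I$. By Cauchy–Schwarz, $\|q_t\|_2^2\le3\mathcal Q(q)$ for every deterministic periodic path $q$.

The precision form of $(x_t)_{|t|<n}$ is

$$\|x_{1-n}\|_2^2+\tau\sum_{t=2-n}^{n-1}\|x_t-\rho Ox_{t-1}\|_2^2 .$$

On the periodic extension $\Pi q$ of a path $q$, it is at most $3\mathcal Q(q)+2\mathcal Q(q)$. In terms of the two covariance matrices, this says $\|C_x^{-1/2}\Pi C_q^{1/2}\|_2^2\le5$. Equivalently, $\Pi C_q\Pi^T\preceq5C_x$. We may therefore write

$$x=\Pi q/\sqrt5+x'',$$

with $x''$ independent of $q$.

### C.2 Tapered Fourier coefficients

For $1\le k<n/2$, define

$$Y_k=\sqrt{2/n}\sum_{|t|<n}\Big(1-\frac{|t|}n\Big)\cos(\omega_kt)\,x_t,\qquad H=\inf_{u\in\Theta}\sum_k|\langle Y_k,u\rangle| .$$

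The triangular weights sum to one on each residue class modulo $n$. So tapering and then summing over residue classes is a contraction. The normalized cosines are orthonormal on $\mathbb Z_n$. Hence

$$H\le\sqrt{n/2}\ \inf_{u\in\Theta}\|Xu\|_2. \tag{14}$$

For the same reason, the contribution of $q$ to $Y_k$ is $1/\sqrt5$ times its ordinary cosine coefficient. Given $x''$, the vectors $Y_k$ are thus independent Gaussians, and $\langle Y_k,u\rangle$ has conditional variance $u^TG_ku/5$.

*Mean.* Let $\mu_u$ be the spectral measure of $O$ at $u$. It is an even probability measure, so it gives mass at least $\frac12$ to $[0,\pi]$. Shifting a centered Gaussian cannot decrease its absolute mean. By concavity of the square root,

$$\sum_k\mathbb E\big[|\langle Y_k,u\rangle|\ \big|\ x''\big]\ge c\sum_k\sqrt{u^TG_ku}\ge\frac c2\min_{\psi\in[0,\pi]}\sum_k\sqrt{g(\omega_k-\psi)} .$$

Among our frequencies, the $i$th closest to $\psi$ is within distance $2\pi i/n$. Since $|1-\rho e^{i\omega}|^2\le\tau^{-2}+\omega^2$, at that frequency we have

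$$\frac1g\le\frac1n+\frac1\tau+\frac{4\pi^2\tau i^2}{n^2}\le\frac{C\tau}{n^2}\Big(i+\frac n\tau\Big)^2 .$$

Also,

$$\sum_{1\le i<n/2}\frac1{i+n/\tau}\ge\log\frac{n/2+n/\tau}{1+n/\tau}\ge\log\Big(1+\frac{\min(n,\tau)}{12}\Big).$$

The conditional mean is therefore at least $cn\tau^{-1/2}\log\min(N,\tau)$, for every $u$ and every $x''$.

*Fluctuations.* Fix signs $\sigma_k$ and write $\sum_k\sigma_kY_k=\sum_tc_tx_t$. The Fejér kernel $F(\omega)=\sum_{|t|<n}(1-|t|/n)e^{i\omega t}$ is nonnegative and satisfies $\sum_{k\in\mathbb Z_n}F(\omega-\omega_k)=n$. Hence

$$|\hat c(\omega)|\le\frac1{\sqrt{2n}}\sum_{1\le k<n/2}\big(F(\omega-\omega_k)+F(\omega+\omega_k)\big)\le\sqrt{n/2}.$$

By (4), the unconditional covariance satisfies

$$\operatorname{Cov}\Big(\sum_k\sigma_kY_k\Big)\preceq\frac n2I. \tag{15}$$

### C.3 Overall bound

Symmetrization and contraction [20] show that independent integrable vectors $Y_k$ satisfy

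$$\mathbb E\sup_{u\in\Theta}\sum_k\big(\mathbb E|\langle Y_k,u\rangle|-|\langle Y_k,u\rangle|\big)\le2\,\mathbb E\sup_{u\in\Theta}\Big\langle\sum_k\sigma_kY_k,u\Big\rangle,$$

where the signs are independent and uniform. Apply this conditionally on $x''$, average over $x''$, and use (15). We obtain

$$\mathbb EH\ge cn\tau^{-1/2}\log\min(N,\tau)-2\sqrt{n/2}\,w(\Theta).$$

Finally, $H=\inf_u\max_\sigma\langle\sum_k\sigma_kY_k,u\rangle$. By (15), it is a $\sqrt{n/2}$-Lipschitz function of a standard Gaussian vector. Gaussian concentration and (14) complete the proof. ∎

## D Estimation Error

### D.1 Noise term

**Lemma D.1.** Let $\tau\ge2$ and $\Gamma\preceq\tau\Sigma$. Let $\Theta=-\Theta$ be a nonempty subset of $\{u:u^T\Gamma u=1\}$. For each $i$ and $t\ge1$, with probability at least $1-e^{-t^2}$,

$$\sup_{u\in\Theta}\langle E_{:,i},Xu\rangle\le C\sqrt{\Sigma_{ii}}\,\big(\sqrt{N\log\tau}+t\sqrt\tau\big)\big(w(\Gamma^{1/2}\Theta)+t\big).$$

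*Proof.* We use the standard rotation argument for decoupling Gaussian chaos. Both $X$ and $E$ are linear in one Gaussian vector $G$. Put $\mathcal B(G,G')=X(G)^TE_{:,i}(G')$, and note that $\mathbb E\mathcal B(G,G)=0$. For an independent copy $G'$, the vectors $G^\pm=(G\pm G')/\sqrt2$ are again independent copies of $G$, and

$$\mathcal B(G,G)-\mathcal B(G',G')=\mathcal B(G^+,G^-)+\mathcal B(G^-,G^+).$$

By Jensen's inequality, for $q\ge1$ the $L^q$ norm of our supremum is at most $2\sqrt{\Sigma_{ii}}$ times that of $\sup_{u\in\Theta}\langle\sum_kg_kx_k,u\rangle$. Here $g\sim\mathcal N(0,I_N)$ is independent of $x$.

Given $g$, (4) bounds the covariance of $\sum_kg_kx_k$ by $\Psi^2\Gamma$, where

$$\Psi=\sup_\psi\Psi_\psi,\qquad\Psi_\psi^2=\int P_\rho(\cdot-\psi)|\hat g|^2 .$$

By Gaussian concentration, the latter $L^q$ norm is at most $\|\Psi\|_{L^q}\big(w(\Gamma^{1/2}\Theta)+C\sqrt q\big)$.

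Each $\Psi_\psi$ has second moment $N$ and is $\sqrt{\min(N,4\tau)}$-Lipschitz in $g$. Since $|(\log P_\rho)'|\le4\tau$, the supremum over $\psi$ is within a constant factor of the maximum over a grid of $O(\tau)$ points. Concentration and a union bound give

$$\|\Psi\|_{L^q}\le C\big(\sqrt{N\log\tau}+\sqrt{\tau q}\big).$$

Apply Markov's inequality with $q=t^2$. ∎

### D.2 Proof of Theorem 4.3

Models in $\mathcal V_\tau$ satisfy $\Gamma\preceq4\tau\Sigma$. Set

$$\bar w=w(\Omega_R)+\sqrt{\log p},\qquad D=\sqrt{N/\tau}\,\log\tau,\qquad\Theta=\{u:u^T\Gamma u=1,\ R(u)\le3/\delta\}.$$

The hypothesis gives $D\ge C_1\bar w/\delta^2$, with $C_1$ as large as we wish. It also gives $N\ge\max(5,\sqrt\tau)$.

Suppose that $\Delta=\hat A_i-A_i$ has $\|\Delta\|_2>\delta$. Since $R(\Delta)\le2$, the vector $u=\Delta/\|\Gamma^{1/2}\Delta\|_2$ lies in $\Theta$. So there is nothing to prove if $\Theta$ is empty. Optimality in (2) gives $\|X\Delta\|_2^2\le2\langle E_{:,i},X\Delta\rangle$, and hence

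$$\delta\|Xu\|_2^2\le3\langle E_{:,i},Xu\rangle. \tag{16}$$

We have $w(\Gamma^{1/2}\Theta)\le C\bar w/\delta$. Apply Theorem 4.2 once and Lemma D.1 for each row, with $4\tau$ in place of $\tau$ and $t=2\sqrt{\log p}$. Outside an event of probability $p^{-2}+p^{-3}\le1/p$, all $u\in\Theta$ and all $i$ satisfy

$$\|Xu\|_2\ge cD,\qquad\langle E_{:,i},Xu\rangle\le C(D+\bar w)\bar w/\delta .$$

For large $C_1$, these bounds contradict (16). ∎

## E Failure of the Restricted Eigenvalue Condition

We prove Theorem 4.4 using Gluskin's theorem, in the form stated in [21, Theorem 1.1]. If $g_1,\dots,g_M$ are independent standard Gaussian vectors in $\mathbb R^N$ and $M\ge CN$, then with probability at least $1-2e^{-c\sqrt{MN}}$,

$$\max_i|\langle g_i,f\rangle|\ge c\sqrt{\log(eM/N)}\,\|f\|_2\quad\text{for all }f\in\mathbb R^N. \tag{17}$$

*The model.* Let $v=s^{-1/2}(1,\dots,1)\in\mathbb R^s$. The first diagonal block of $O$ is $2vv^T-I$. For each $0\le j\le J$, add $M=\lfloor\sqrt p\rfloor$ blocks of type $P_{r_j}$. The hypotheses ensure that $N\le p^{1/4}$ and that these blocks fit in dimension $p$. Complete $O$ with an identity block. All rows of $A=\rho O$ are $s$-sparse.

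*Frequency bands.* Partition $[-\pi,\pi]$ into

$$I_0=\{|\omega|\le h_0\},\qquad I_j=\{h_{j-1}<|\omega|\le h_j\}\ \ (0<j<J),\qquad I_J=\{|\omega|>h_{J-1}\}.$$

The band $I_j$ has measure $O(h_j)$. On it, $P_{\phi_j}\ge c/h_j$ and $|1-\rho e^{i\omega}|\ge ch_j$.

The first coordinates of the blocks of type $P_{r_j}$ give $M$ independent columns of $X$. Their covariance form is $f\mapsto\int P_{\phi_j}|\hat f|^2$. By (17) and a union bound over $j$, with probability at least $0.95$ every $f\in\mathbb R^N$ satisfies

$$\max_{i>s}|\langle X_{:,i},f\rangle|\ge c\sqrt{\log p}\ \max_j\Big(h_j^{-1}\int_{I_j}|\hat f|^2\Big)^{1/2}. \tag{18}$$

*The slow direction.* Pad $v$ with zeros and let $z=Xv$. Since $O^Tv=v$, this is a unit-variance AR(1) path with coefficient $\rho$. Writing $\zeta_t$ for its innovations,

$$(1-\rho e^{-i\omega})\hat z(\omega)=z_0+\sum_{t=1}^{N-1}\zeta_te^{-i\omega t}-\rho z_{N-1}e^{-i\omega N}.$$

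Thus $\mathbb E|\hat z|^2\le C(1+N/\tau)h_j^{-2}$ on $I_j$. By Markov's inequality, with probability at least $0.95$,

$$\sum_j\Big(h_j\int_{I_j}|\hat z|^2\Big)^{1/2}\le C\log\tau\,\sqrt{1+N/\tau}. \tag{19}$$

*Conclusion.* Suppose that (18) and (19) both hold. Apply Parseval's identity, and Cauchy–Schwarz on each band. For every $f$,

$$\langle z,f\rangle\le C\log\tau\sqrt{\frac{1+N/\tau}{\log p}}\ \max_{i>s}|\langle X_{:,i},f\rangle|\le\frac{\sqrt s}2\max_{i>s}|\langle X_{:,i},f\rangle| .$$

The last step uses the hypotheses on $N$ and $s\log p$. By convex duality, $z=Xu$ for some $u$ supported on $\{i>s\}$ with $\|u\|_1\le\sqrt s/2$.

Take $\Delta=t(u-v)$, so that $X\Delta=0$. The row $A_1$ has one negative entry and $s-1$ positive entries. For small $t>0$,

$$\|A_1+\Delta\|_1\le\|A_1\|_1-t\,\frac{s-2}{\sqrt s}+t\,\frac{\sqrt s}2<\|A_1\|_1,$$

because $s\ge5$. ∎
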